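# Exact Restoration of Uniformly Distributed Morphologically Open Images: Sharp Sample Complexity and Zero Capacity

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Sidiropoulos, Baras and Berenstein showed that a union of openings is a consistent MAP estimator of an image drawn uniformly from its domain of invariance and observed repeatedly in clutter. We determine how many observations exact restoration requires. Let an image on $n$ pixels be uniform on a union-closed family of fixed rate $R>0$ bits per pixel, and let the noise be memoryless with Chernoff information $C$. The least number of frames, over all such families and all estimators, is asymptotic to $\ln n/(\lfloor 1/R\rfloor C)$, and plain pixel replication attains it. In particular, these image models have zero capacity. For a fixed number of frames we find the best asymptotic success probability in terms of entropy and mean area. Under uniform clutter generated by fixed structural elements, the number of frames is again of order $\ln n$. In contrast, on a periodic lattice with binary memoryless noise, the root sets of suitable two-stage alternating filters attain Shannon capacity.**

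*Keywords*— **Morphological Filtering, Opening, Closing, MAP Estimation, Sample Complexity, Channel Capacity, Union-Closed Families**

## I. Introduction

In [1], continuing [2], [3], Sidiropoulos, Baras and Berenstein gave a statistical justification of morphological openings. An image $X$ is drawn uniformly from the unions of translates of some structural elements, and one observes $M$ frames $Y_j=X\cup N_j$. Intersecting the frames and applying the corresponding union of openings gives a Maximum *A Posteriori* (MAP) estimate. Under a mild condition on the noise, it converges to $X$ as $M\to\infty$.

This identifies the best estimator but does not say how good it is. For Bernoulli clutter of intensity $1/2$ on $n$ pixels, the bound in [1] takes effect after about $2^n$ frames. Deciding each pixel separately, with no use of shape, needs about $\log_2 n$. It is observed in [1] that performance on few frames depends on the structural elements. How many frames can a good choice of them save? Error-correcting codes of positive rate can be restored from a bounded number of frames, so one might expect a large saving.

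We show that, for a uniform prior of fixed rate $R$ and memoryless noise, the largest possible saving is asymptotically a factor $\lfloor 1/R\rfloor$ (Theorem 1). Repeating each bit $\lfloor 1/R\rfloor$ times already achieves it. The lower bound allows any number of structural elements, of any shapes and sizes. It rests on a structure theorem: in a union-closed family of rate above $1/(s+1)$, most members can be enlarged in almost linearly many disjoint ways, each adding at most $s$ pixels (Theorem 2). Theorems 3 and 4 treat a fixed number of frames and the structured clutter of [1]. Theorem 5 shows that the obstruction disappears for root sets of two-stage filters.

## II. Background

We follow Serra [4], [5] for morphological terminology. The invariance domain of an opening is a union-closed family; see [6] for a survey of these families. The closest combinatorial result is Reimer's theorem [7] that the mean size of a member of such a family $\Phi$ is at least $\frac12\log_2|\Phi|$. It is a special case of inequality (3) below. Gilmer [8] used entropy to bound element frequencies, Karpas [9] bounded the outer boundary in the hypercube, and Bouchard [10] minimized the number of chains. These results do not give near neighbors of a typical member. The loss of capacity caused by a closure property was studied for group codes by Ahlswede [11]. We know of no earlier counterpart for closure under union.

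Let $B$ be a set of $n$ pixels. A *model* is a union-closed family $\Phi$ of subsets of $B$ with $\emptyset\in\Phi$. Its opening $\gamma(S)$ is the largest member of $\Phi$ contained in $S$. In [1], $\gamma(S)=\bigcup_l S\circ W_l$. A model *has rate $R$* if $|\Phi|\ge 2^{\lfloor Rn\rfloor}$. The *replication model* of order $s$ consists of all unions of $\lfloor n/s\rfloor$ disjoint blocks of $s$ pixels. The image $X$ is uniform on $\Phi$, and $P_c$ is the largest value of $\Pr(\widehat X=X)$ over all estimators based on $M$ frames.

*Memoryless noise* is specified by two fixed laws $P_0\ne P_1$ on a finite alphabet, with overlapping supports. Given $X$, the $nM$ observed values are independent, with law $P_1$ on $X$ and $P_0$ elsewhere. Put

$$C=-\inf_{0<\alpha<1}\ln\sum_y P_0(y)^{1-\alpha}P_1(y)^\alpha,\qquad \omega(m)=\sum_{\mathbf y}\min\{P_0^{\otimes m}(\mathbf y),P_1^{\otimes m}(\mathbf y)\}.$$

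Then $0<C<\infty$. The quantity $\omega(m)/2$ is the least error probability for one equiprobable bit observed $m$ times, so $\omega$ is non-increasing.

An *increment* of $K\in\Phi$ is a minimal nonempty $D\subseteq B\setminus K$ with $K\cup D\in\Phi$. Thus, for $K\subseteq S$,

$$\gamma(S)=K\iff S\text{ contains no increment of }K. \tag{1}$$

Let $\sigma(K)$ be the sum of the sizes of the increments of $K$. Let $\nu_s(K)$ be the largest number of pairwise disjoint increments of $K$ having at most $s$ pixels each.

We use four standard facts.

- (Chernoff [12]) $\omega(m)\le e^{-mC}$ and $\omega(m)=e^{-mC+o(m)}$.
- (Harris [13]) For a random set with independent pixels, the probability that several decreasing events all occur is at least the product of their probabilities.
- (Turán; see [14]) A graph with $r\ge1$ vertices and at most $m$ edges has an independent set of size at least $r^2/(r+2m)$.
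- (McDiarmid [15]) If changing one of $n$ independent variables changes a function by at most $2$, the function exceeds its mean by $\delta n$ with probability at most $e^{-\delta^2n/2}$.

## III. Results

*Theorem 1:* (Sample Complexity) Fix memoryless noise, $0<R\le1$ and $0<\delta<1$. Put $s=\lfloor 1/R\rfloor$ and

$$M^*=\frac{\ln n}{sC}.$$

(a) If $M\le(1-\delta)M^*$, then $P_c\to0$ as $n\to\infty$, uniformly over all models of rate $R$.

(b) If $M\ge(1+\delta)M^*$, then $P_c\to1$ for the replication model of order $s$, which has rate $R$.

*Proof:* For (b), decide each block separately. The error probability is at most $n\,\omega(Ms)\le n^{-\delta}$. For (a) we need the following.

*Lemma 1:* For every model, every integer $s\ge0$ and every $\nu\ge0$,

$$P_c\le\Pr(\nu_s(X)\le\nu)+\exp(-\nu\,\omega(Ms)/4).$$

*Proof of Lemma 1:* Let $\mathcal H=\{K:\nu_s(K)>\nu\}$, and let $\pi$ be the posterior law of $X$. By the Cauchy–Schwarz inequality, every estimator satisfies

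$$\Pr(\widehat X=X\in\mathcal H)^2\le\mathbb E\sum_{K\in\mathcal H}\pi(K)^2=\mathbb E\,[\pi(X)\mathbf 1_{X\in\mathcal H}].$$

Condition on $X=K\in\mathcal H$. Choose disjoint increments $D_1,\dots,D_r$ of size at most $s$, with $r>\nu$. Let $\lambda_a$ be the likelihood ratio of $K\cup D_a$ to $K$. These ratios are independent. Adding any selection of the $D_a$ to $K$ gives a member of $\Phi$, so $\pi(K)\le\prod_a(1+\lambda_a)^{-1}$. Moreover,

$$\mathbb E\,(1+\lambda_a)^{-1}\le1-\tfrac12\mathbb E\min(1,\lambda_a)=1-\tfrac12\omega(M|D_a|)\le e^{-\omega(Ms)/2}.$$

Multiplying over $a$ and taking the square root proves the lemma. □

Fix $\varepsilon\in(0,1)$. Since $R>1/(s+1)$, Theorem 2 below gives a constant $c$ such that $\Pr(\nu_s(X)\le\nu)<\varepsilon$ for $\nu=n/\ln^c n$ and large $n$. In case (a), $\omega(Ms)\ge n^{-1+\delta-o(1)}$, so $\nu\,\omega(Ms)\to\infty$. Lemma 1 gives $P_c\le\varepsilon+o(1)$. ■

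*Theorem 2:* (Abundance of Small Increments) Fix an integer $s\ge1$, a rate $R>1/(s+1)$ and $0<\varepsilon<1$. There is a constant $c$ such that, for all large $n$, every model of rate $R$ satisfies

$$\Pr\big(\nu_s(X)\le n/\ln^c n\big)<\varepsilon.$$

The replication model of order $s+1$ shows that the threshold $1/(s+1)$ is best possible.

*Proof:* We begin with two lemmas, valid for every model.

*Lemma 2:* (i) $\mathbb E\,\sigma(X)\le\mathbb E|X|$.

(ii) Let $w\ge1$, and let $U$ contain each pixel independently with probability $2^{-1/w}$. Let $K\in\Phi$ and $Q\subseteq B$, and let $\mathcal F$ be a family of subsets of $B\setminus K$, each of size at least $w$. If every increment of $K$ meets $Q$ or contains a member of $\mathcal F$, then

$$-\log_2\Pr(\gamma(U)=K)\le |K|/w+|\mathcal F|+|Q|\log_2(2w).$$

*Proof of Lemma 2:* If $D$ is an increment of $K$ and $i\in D$, then $K=\gamma((K\cup D)\setminus\{i\})$. Hence $(K,D,i)\mapsto(K\cup D,i)$ is injective, which gives (i).

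For (ii) we may assume $Q\cap K=\emptyset$. By (1), $\gamma(U)=K$ whenever $U$ contains $K$, avoids $Q$, and contains no member of $\mathcal F$. The first event has probability $2^{-|K|/w}$ and is independent of the others, which are decreasing. A pixel is avoided with probability $1-2^{-1/w}\ge1/(2w)$. A member of $\mathcal F$ fails to lie in $U$ with probability at least $1/2$. Apply Harris's inequality. □

Fix $\kappa\ge1$. Call $K\in\Phi$ *regular* if $\sigma(K)\le\kappa n$ and, for every $E\subseteq B$,

$$|\{S\in\Phi:\gamma(S\setminus E)=K\}|\le n^{|E|+1}.$$

For a given $E$, at most $|\Phi|n^{-|E|-1}$ members violate this inequality. Summing over $E$, and using Lemma 2(i) and Markov's inequality, we get

$$\Pr(X\text{ is not regular})\le\frac1\kappa+\frac{(1+1/n)^n}{n}\le\frac1\kappa+\frac3n. \tag{2}$$

The next lemma says that nearby regular images have nearly the same increments. Put $f(m)=\sqrt{(2\kappa+1)\,n\,(m+1)\log_2n}$.

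*Lemma 3:* (i) Let $K$ be regular, $K'\in\Phi$ and $|K'\setminus K|\le m$. Let $D_1,\dots,D_r$ be pairwise disjoint increments of $K'$ that avoid $K$, none of which contains an increment of $K$. Then $r\le f(m)$.

(ii) Let $K,K'$ be regular and differ in at most $m$ pixels. In any collection of pairwise disjoint increments of $K'$, all but at most $m+2f(m)$ are increments of $K$.

*Proof of Lemma 3:* (i) Each increment of $K$ contained in $\bigcup_aD_a$ meets at least two of the $D_a$. For each such increment, choose two indices $a$ for which it meets $D_a$, and join them by an edge. The resulting graph has $r\le n$ vertices and at most $\kappa n$ edges. It therefore has an independent set $I$ with $|I|\ge r^2/((2\kappa+1)n)$.

For $J\subseteq I$, the sets $S_J=K\cup K'\cup\bigcup_{a\in J}D_a$ are distinct members of $\Phi$. Put $E=K'\setminus K$. Then $S_J\setminus E=K\cup\bigcup_{a\in J}D_a$ contains no increment of $K$, so its opening is $K$. Regularity gives $2^{|I|}\le n^{m+1}$, and hence $r\le f(m)$.

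(ii) At most $m$ of the given increments meet $K$. By (i), at most $f(m)$ of the others contain no increment of $K$. Each remaining exception properly contains an increment $D^\circ$ of $K$. The sets $D^\circ$ are pairwise disjoint and avoid $K'$. By minimality, none contains an increment of $K'$. Part (i), with $K$ and $K'$ exchanged, bounds their number by $f(m)$. □

We now prove the theorem. Set

$$w=s+1,\qquad\theta=\frac{R-1/w}{3},\qquad\kappa=\frac4\varepsilon.$$

Fix an integer $L\ge\max(w,\kappa/\theta)$, and put $\ell=L(L+1)$ and $\eta=\theta/(\ell\log_2(2w))$. Implied constants below depend only on $s,R,\varepsilon$. In particular they do not depend on $c$, which is chosen last.

A *cluster* of $K$ is a list $D_0,D_1,\dots,D_h$ of increments of $K$, with $0\le h\le L$, such that each has at most $L$ pixels, each meets $D_0$, and

$$1\le|D_0\setminus(D_1\cup\dots\cup D_h)|\le s.$$

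Its *support* is $D_0\cup\dots\cup D_h$, which has at most $\ell$ pixels.

We first show that most images have many clusters. Each cluster leads to a nearby image with a small increment. If small increments were rare, many clusters would lead to the same one. A random walk could then exchange clusters in many ways, and by Lemma 3 its endpoint would record almost all its choices. There are too few possible endpoints for this.

*Step 1: Most images have many disjoint clusters.* Suppose that $\sigma(K)\le\kappa n$ and that a maximal collection of clusters of $K$ with disjoint supports has fewer than $\eta n$ members. Let $Q$ be the union of their supports, so $|Q|\le\ell\eta n$. Let $\mathcal D$ be the set of increments of size at most $L$ that avoid $Q$. By maximality, no cluster can be formed from $\mathcal D$.

Write $\mathcal D(i)$ for the set of members of $\mathcal D$ containing pixel $i$. Call $i$ and $j$ *twins* if $\mathcal D(i)=\mathcal D(j)$. We claim that every $D_0\in\mathcal D$ contains a twin class of size at least $w$.

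Choose $i\in D_0$ with $\mathcal D(i)$ minimal under inclusion. Its twin class $F$ lies in $D_0$. For each $j\in D_0\setminus F$, minimality gives a member of $\mathcal D$ containing $j$ but not $i$. That member avoids $F$. Removing these at most $L$ increments from $D_0$ leaves exactly $F$. Together with $D_0$ they cannot form a cluster, so $|F|>s$. This proves the claim.

Let $\mathcal F$ consist of the twin classes so obtained and the increments of size greater than $L$. Distinct twin classes are disjoint, so

$$|\mathcal F|\le(n-|K|)/w+\kappa n/L.$$

Lemma 2(ii) gives $\Pr(\gamma(U)=K)\ge2^{-n/w-2\theta n}=2^{-(R-\theta)n}$. These events are disjoint for different $K$. Hence there are at most $2^{(R-\theta)n}=o(|\Phi|)$ such images.

*Step 2: An exchange graph.* Put $\nu=n/\ln^cn$, and suppose for a contradiction that $\Pr(\nu_s(X)\le\nu)\ge\varepsilon$. Let $\mathcal G$ be the set of regular $K$ that have $\nu_s(K)\le\nu$ and at least $\eta n$ clusters with disjoint supports. By (2) and Step 1, $|\mathcal G|\ge\varepsilon|\Phi|/2$ for large $n$. Fix such a collection of clusters for each $K\in\mathcal G$.

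For one of these clusters, put

$$E=D_1\cup\dots\cup D_h,\qquad S=K\cup E,\qquad F=D_0\setminus E.$$

Both $S$ and $S\cup F$ belong to $\Phi$. So $F$ contains an increment of $S$, of size at most $s$.

In any disjoint collection of increments of $S$ of size at most $s$, at most $\nu$ contain an increment of $K$. Lemma 3(i) bounds the rest, and so $\nu_s(S)\le\nu+f(\ell)\le2\nu$ for large $n$. For each $S$ that arises, fix a maximal disjoint collection of such increments, and let $Q(S)$ be its union. Then $|Q(S)|\le2s\nu$, and $F$ meets $Q(S)$.

Choose $i\in F\cap Q(S)$, and join the left vertex $K$ to the right vertex $(S,i)$ by an edge labeled with the cluster. Different clusters of $K$ give different pixels $i$, so this bipartite graph is simple. It has at least $\eta n|\mathcal G|$ edges and at most $2s\nu|\Phi|\le4s\nu|\mathcal G|/\varepsilon$ right vertices. Put

$$d_1=\frac{\eta n}{2},\qquad d_2=\frac{\varepsilon\eta n}{8s\nu}.$$

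Repeatedly delete left vertices of degree below $d_1$ and right vertices of degree below $d_2$. Fewer than $\eta n|\mathcal G|$ edges are lost. A nonempty graph remains, with left degrees at least $d_1$ and right degrees at least $d_2$.

*Step 3: The endpoint of a walk records most of its steps.* Let $t=\lfloor n/\ln^5n\rfloor$. Run simple random walk on the remaining graph, starting from a left vertex chosen with probability proportional to its degree:

$$K_0,\ (S_1,i_1),\ K_1,\ \dots,\ (S_t,i_t),\ K_t.$$

Each traversed edge is uniformly distributed over all edges. Any two of the $K_m$ differ in at most $2\ell t$ pixels.

Let $T_m$ be the cluster of $K_m$ labeling the edge from $(S_m,i_m)$ to $K_m$. Call $m$ *legible* if every member of $T_m$ is an increment of $K_t$, and the support of $T_m$ avoids the supports of $T_{m+1},\dots,T_t$.

Condition on the walk from $K_m$ onward. By the Markov property, the edge by which it entered $K_m$ is uniform among the at least $d_1$ edges at $K_m$. Their clusters have disjoint supports. At most $\ell t$ of them meet a later support. By Lemma 3(ii), at most $2\ell t+2f(2\ell t)$ have a member that is not an increment of $K_t$. Therefore

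$$\Pr(m\text{ is not legible})\le\frac{3\ell t+2f(2\ell t)}{d_1}=O(\ln^{-2}n).$$

Call a walk *good* if at most $t/\ln n$ indices are not legible. By Markov's inequality, the walk is good with probability at least $1/2$ for large $n$. Fix a starting vertex $K_0$ for which this holds conditionally. Each walk from $K_0$ has probability at most $(d_1d_2)^{-t}$. Hence at least $\frac12(d_1d_2)^t$ good walks start at $K_0$.

*Step 4: Counting good walks.* Put $E_m=S_m\setminus K_m$. The pairs $(i_m,E_m)$ determine the walk, because $K_{m-1}$ and $i_m$ determine $S_m$, and $K_m=S_m\setminus E_m$. We specify these pairs as follows, using $\sum_{j\le a}\binom bj\le(eb/a)^a$ for $1\le a\le b$.

1. Specify $K_t$. It differs from $K_0$ in at most $2\ell t$ pixels, so there are $(\ln n)^{O(t)}$ choices.

2. Specify the set of all increments occurring in the clusters $T_m$ with $m$ legible. These are at most $(L+1)t$ of the at most $\kappa n$ increments of $K_t$, so there are $(\ln n)^{O(t)}$ choices. The connected components of their intersection graph are exactly these clusters, so their supports are now known.

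3. Specify which indices are legible. For each, specify its component, and then $i_m$ and $E_m$, both of which lie in the support. There are at most $2^t(t\ell2^\ell)^t$ choices.

4. Specify $(i_m,E_m)$ directly for the other indices. There are at most $(n+1)^{(\ell+1)t/\ln n}=e^{O(t)}$ choices.

Thus $\frac12(d_1d_2)^t\le t^t(\ln n)^{c_0t}$, with $c_0$ independent of $c$. But $t\le n$ and

$$d_1d_2=\frac{\varepsilon\eta^2}{16s}\,n\ln^cn.$$

For $c=c_0+1$ and large $n$, this is a contradiction. ■

Theorem 1 implies that a fixed number of frames supports no positive rate. The next result describes what it does support. The bound depends on the mean area of the image and not on the size of $B$.

*Theorem 3:* (Entropy and Area) Fix memoryless noise. For a model $\Phi$, put $k=\log_2|\Phi|$ and $A=\mathbb E|X|$. Then

$$P_c\le\frac{2AMC}{k\ln k}+o(1)\qquad\text{as }k\to\infty,$$

uniformly in $B$, $\Phi$ and $M$. For each fixed $M$ and each $\rho\in(0,1]$, there are models with $k\to\infty$ for which both $2AMC/(k\ln k)$ and $P_c$ tend to $\rho$.

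*Proof:* Let $s\ge0$, $w=s+1$ and $\mathcal G=\{K:\nu_s(K)\le\nu\}$, and put $g=|\mathcal G|/|\Phi|$. For $K\in\mathcal G$, let $Q$ be the union of a maximal disjoint collection of increments of size at most $s$. Let $\mathcal F$ be the set of larger increments. Lemma 2(ii) gives

$$-\log_2\Pr(\gamma(U)=K)\le\frac{|K|+\sigma(K)}{w}+s\nu\log_2(2w).$$

The probabilities on the left sum to at most one. By Jensen's inequality, the left side therefore has average at least $\log_2|\mathcal G|$ over $\mathcal G$, when $\mathcal G$ is nonempty. With Lemma 2(i), we obtain

$$gk+g\log_2g\le\frac{2A}{s+1}+s\nu\log_2(2s+2). \tag{3}$$

Fix $0<\delta<1$, and take $s=\lfloor(1-\delta)\ln k/(MC)\rfloor$ and $\nu=k^{1-\delta/2}$. Uniformly in $M$, the last term of (3) is $o(k)$ and $\nu\,\omega(Ms)\to\infty$. Since $g\log_2g\ge-1$, Lemma 1 gives

$$P_c\le\frac{2AMC}{(1-\delta)k\ln k}+o(1).$$

As $P_c\le1$ and $\delta$ is arbitrary, the upper bound follows.

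For sharpness, let $\Phi_1$ be the replication model with $j$ blocks of size $s=\lceil(\ln j+\ln\ln j)/(MC)\rceil$. It has $k=j$ and $A=js/2$. Blockwise decisions fail with probability at most $1/\ln j$. This settles $\rho=1$.

For $\rho<1$, take a separate set $B_0$ of $j+O(1)$ pixels. Form a model $\Phi_0$ on $B_0$ with $\lceil2^j(1-\rho)/\rho\rceil$ members, by taking $\emptyset$ and then subsets in order of decreasing size. The family

$$\Phi=\Phi_0\cup\{B_0\cup K:K\in\Phi_1\}$$

is a model with $k=j+O(1)$ and $A=(\rho+o(1))js/2$. The estimator that returns $B_0$ together with the blockwise decisions succeeds with probability at least $\rho-o(1)$. The upper bound then gives $P_c\to\rho$. ■

*Remark:* For $s=0$ we have $g=1$, and (3) becomes Reimer's inequality $k\le2A$.

We next consider the structured clutter of [1]. Fix finitely many finite structural elements $V_l\subset\mathbf Z^2$. Let $B\subset\mathbf Z^2$ be a union of their translates, and let $\Psi$ be the family of all unions of translates contained in $B$.

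*Theorem 4:* (Structured Clutter) Let $Y_j=X\cup N_j$, where the $N_j$ are uniform on $\Psi$ and independent of each other and of $X$. Fix $0<R\le1$. There are constants $a_1,a_2>0$, depending only on $R$ and the $V_l$, such that, uniformly over all models of rate $R$ as $n\to\infty$,

$$P_c\to0\ \text{ if }M\le a_1\ln n,\qquad P_c\to1\ \text{ if }M\ge a_2\ln n.$$

*Proof:* As in [1], enlarging a candidate $S$ inside $\bigcap_jY_j$ cannot decrease $\Pr(S\cup N_j=Y_j)$. Hence $\gamma(\bigcap_jY_j)$ is a MAP estimate. By (1), it equals $X$ exactly when $N=\bigcap_jN_j$ contains no increment of $X$.

Put $Z=\bigcup_l(V_l-V_l)$ and $u=|Z|$. Every translate through a pixel $i$ lies in $i+Z$. Map each member of $\Psi$ to its largest subset in $\Psi$ that avoids $i$. This changes only pixels in $i+Z$, so the map is at most $2^u$-to-one. Thus $\Pr(i\notin N_j)\ge2^{-u}$ and

$$\Pr(N\ne\emptyset)\le n(1-2^{-u})^M.$$

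We may take $a_2=2^{u+1}$.

Now let $s=\lfloor1/R\rfloor$ and fix $\varepsilon\in(0,1)$. By Theorem 2, with probability at least $1-\varepsilon$ the image has more than $\nu=n/\ln^cn$ disjoint increments $D$ of size at most $s$. For each, choose $\bar D\in\Psi$ with $D\subseteq\bar D\subseteq D+Z$. Then $|\bar D|\le su$, and each pixel lies in at most $u$ of these sets. We can therefore select at least $\nu/(su^2)$ of them that are pairwise disjoint.

Given $N_j\setminus\bar D$, there are at most $2^{su}$ equally likely values of $N_j$. One of them contains $\bar D$, since $\Psi$ is union-closed. So, given all the noise outside $\bar D$, we have $\bar D\subseteq N$ with probability at least $2^{-suM}$. Successive conditioning yields

$$P_c\le\varepsilon+\exp\big(-2^{-suM}\nu/(su^2)\big).$$

For $a_1=1/(su)$ we have $2^{-suM}\ge n^{-\ln2}$, and the last term tends to zero. ■

By complementation, Theorems 1–4 have dual forms for closings and intersection-closed families. We finally show that the limitation does not extend to a cascade of the two kinds of filter. A *root* of a filter is an image that it leaves unchanged.

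*Theorem 5:* (Two Stages Attain Capacity) Let $B$ be a periodic rectangle with $n$ pixels. Let $Y$ be one frame in which background pixels are switched on with probability $p$ and foreground pixels are switched off with probability $q$, independently, where $p+q<1$. Let $C_{\rm Sh}$ be the Shannon capacity of this channel in bits, and fix $0<R<C_{\rm Sh}$.

For all large $n$ there is a translation-invariant filter $\psi$, composed of a union of openings and an intersection of closings in one of the two orders, that has at least $2^{Rn}$ roots. For $X$ uniform on its roots, $\Pr(\psi(Y)=X)\to1$.

*Proof:* We realize the classical random code with expurgation [16] as a root set. Let $\beta\in(0,1)$ be an optimal input density, and let $y=\beta(1-q)+(1-\beta)p$ be the output density. Complementation exchanges the two orders of filtering, so we may assume $y\ge\beta$. Note that $y<1-q$.

Put $b=\lfloor\beta n\rfloor$ and $\tau=\lceil(\beta(1-q)-\delta)n\rceil$, with $\delta>0$ small enough that $\beta(1-q)-\beta y>3\delta$. Apply Stirling's formula to the hypergeometric tail. For large $n$, a uniform $b$-set meets a fixed set of size at most $(y+\delta)n$ in $\tau$ or more pixels with probability at most

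$$2^{-(C_{\rm Sh}-\delta')n}, \tag{4}$$

where $\delta'\to0$ as $\delta\to0$. Indeed, the limiting exponent is the mutual information of two bits with means $\beta,y$ that are both one with probability $\beta(1-q)$. Fix $\delta$ so that $R<C_{\rm Sh}-\delta'$.

Draw $2\lceil2^{Rn}\rceil$ independent uniform $b$-sets $K_j$, and let $Y_j$ be a noisy frame of $K_j$. Say that $j$ *fails* if $|Y_j\cap K_j|<\tau$, or if $K_j$ or $Y_j$ meets some translate $K_l+v$, with $(l,v)\ne(j,0)$, in at least $\tau$ pixels. Failure has probability $o(1)$, for the following reasons.

- By the law of large numbers, $|Y_j\cap K_j|\ge\tau$ and $|Y_j|\le(y+\delta)n$ with probability tending to one.
- The terms with $l\ne j$ are covered by (4) and a union bound. Here we also use $|K_j|\le yn$.
- For $l=j$ and $v\ne0$, first let the pixels of $K_j$ be independent with density $b/n$. Both intersection sizes have mean at most $\beta yn+O(1)$. Each changes by at most $2$ when the signal and observation at one pixel change. McDiarmid's inequality gives an exponentially small bound. Conditioning on $|K_j|=b$ multiplies it by at most $n+1$, and there are fewer than $n$ choices of $v$.

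Fix a draw whose average conditional failure probability is $o(1)$, and keep the better half of the $K_j$. Each kept index has conditional failure probability $o(1)$. Let $\mathcal K$ be the family of all translates of the kept sets. They are all distinct, and any two meet in fewer than $\tau$ pixels, since otherwise a kept index would fail surely.

Let $\gamma_1$ be the union of the openings by all $\tau$-subsets of members of $\mathcal K$, and let $\varphi$ be the closing generated by $\mathcal K$:

$$\gamma_1(S)=\bigcup_{K\in\mathcal K,\ |S\cap K|\ge\tau}(S\cap K),\qquad\varphi(S)=\bigcap_{K\in\mathcal K\cup\{B\},\ K\supseteq S}K.$$

The operator $\varphi$ is dual to the union of the openings by the complements of the members of $\mathcal K$, so it is an intersection of closings. Translation invariance gives $\varphi(\emptyset)=\emptyset$.

Put $\psi(S)=\varphi(\gamma_1(S))$. If no member of $\mathcal K$ meets $S$ in at least $\tau$ pixels, then $\psi(S)=\emptyset$. If exactly one member $K$ does, then $\psi(S)=K$. If several do, no member contains $\gamma_1(S)$, and $\psi(S)=B$. The roots are therefore $\mathcal K\cup\{\emptyset,B\}$, and each member of $\mathcal K$ is restored with probability $1-o(1)$. ■

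## IV. Discussion

The lower bounds apply to every estimator, so they are properties of the signal model. They use both assumptions made on the signal in [1]: closure under union, and uniformity over the whole family. Some assumption on the prior is necessary, because every code is contained in a union-closed family. The bounds concern exact restoration, which is the criterion that MAP estimation optimizes. They leave room for an opening to reduce the number of wrong pixels substantially.

Theorem 5 changes the signal class along with the filter. It uses exponentially many structural elements, so it is an existence result and gives no practical design.

One constant remains open. For fixed $M$, Theorem 3 and $A\le n$ show that $P_c\to1$ requires

$$\log_2|\Phi|\le(2+o(1))\,\frac{MCn}{\ln n}.$$

Replication attains half of this. In that regime our bound is sharp in terms of mean area, and within a factor of two in terms of the number of pixels.

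### A. Some Special Cases

- *Bernoulli clutter of intensity $p$.* Here $C=\ln(1/p)$. For $p=1/2$, the noise model common to [1] and [3], the optimal number of frames at rate $R$ is asymptotic to $\log_2n/\lfloor1/R\rfloor$.

- *Salt-and-pepper noise with flip probability $0<p<1/2$.* Theorem 1 applies with $C=-\ln(2\sqrt{p(1-p)})$. It does not require the MAP estimator to be morphological.

- *Rates above one half.* Under memoryless noise, every model of fixed rate $R>1/2$ needs $(1+o(1))\ln n/C$ frames. Pixelwise decisions attain this, so knowledge of the model saves nothing to first order.

- *A single structural element suffices.* Let $B$ be a rectangle of width $sa$, and let $W=\{0,a,\dots,(s-1)a\}\times\{0\}$. The translates of $W$ that fit in $B$ partition $B$. The $W$-open images thus form the replication model of order $s$, and the optimum in Theorem 1 is attained within the class considered in [1].

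## V. Conclusions

For images uniform on the invariance domain of an opening, with fixed positive rate and memoryless noise, we have found the optimal number of frames for exact restoration to first order. No choice of structural elements improves on pixel replication, because closure under union gives most images many close competitors. The logarithmic cost persists under uniform clutter generated by fixed structural elements. Root sets of two-stage filters can avoid it, and can be restored from one binary frame at every rate below Shannon capacity.
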